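# Koopman–Luenberger Observers with Nonlinear Output Injection: Flexibility of $C^{1,\alpha}$ Sensors and a $C^{1,1}$ Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based observers estimate the state of a nonlinear system through linear dynamics and a linear readout. Their synthesis rests on observability or detectability hypotheses whose range of validity is unclear. We study the *existence* of such observers when the output may be injected through a static nonlinearity. Consider any smooth autonomous system on a compact forward-invariant set with finitely many equilibria, and any $0<\alpha<1$. We prove that every smooth scalar sensor has an arbitrarily small $C^{1,\alpha}$ perturbation admitting an infinite-order observer with linear dynamics, a bounded linear readout, and a $C^\infty$ injection. After a prescribed time, its error is *exactly zero* outside a prescribed neighborhood of the equilibria, and below a prescribed tolerance inside it. Finite-order truncations approach this observer faster than any power of the order. The range of exponents is sharp: for an explicit system without equilibria in its state space, a $C^{1,1}$-open set of sensors admits no convergent, exponentially stable observer of this form with locally Lipschitz injection. The perturbed sensor depends on the model, and no practical bounds on the gains are claimed.

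**Index Terms.** Koopman operator, observability, output injection, nonlinear systems, convex integration.

## I. Introduction

The Koopman semigroup represents a nonlinear system

$$\dot x=f(x),\qquad y=h(x) \tag{1}$$

by a linear one on a function space. For state estimation, this suggests an observer of the form

$$\dot{\hat z}=\check A\hat z+L(y),\qquad \hat x=E\hat z, \tag{2}$$

in which $\check A$ and $E$ are linear operators, so that no nonlinear map has to be inverted. Tang [1] defined Koopman observability and detectability for this purpose. With $L$ linear and $\check A=A-LC$, where $A$ is the adjoint Koopman generator, the synthesis in [1] reduces to semidefinite programming. It assumes Koopman exponential detectability, and this leaves open *which nonlinear systems have an observer (2) at all*. There are three difficulties.

1. *Linear injection is restrictive.* With one output, three noncollinear equilibria already exclude it, whatever the sensor (Remark 1).
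2. *Finite order is restrictive.* Even with nonlinear $L$, an exact finite-order observer imposes a differential identity on $f$ and $h$ [4]–[6].
3. *General existence theorems use nonlinear readouts.* This is so for Kazantzis–Kravaris/Luenberger (KKL) observers [7], [8] and for delay embeddings [9], [10].

We therefore allow an infinite order and a nonlinear $L$. As in Takens' theorem, we also allow a small perturbation of the sensor. The problem becomes that of solving

$$F(x)=\int_0^\tau g\big(s,h(S^sx)\big)\,\mathrm ds, \tag{3}$$

where $S^s$ is the flow and $F$ is the vector-valued quantity to be estimated. Equation (3) looks overdetermined. Its left side consists of several functions of $d$ variables, while its right side contains one such function and a kernel of two variables. It has no products of outputs taken at different times. Nevertheless, away from equilibria it can always be solved with a smooth $g$ and with $h$ arbitrarily close to a given smooth sensor in $C^{1,\alpha}$, $\alpha<1$. This fails at $\alpha=1$.

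*Related work.* Koopman observers were introduced in [2] under the assumption that states and outputs lie in a finite span of eigenfunctions. The dual Koopman observer of [3] converges exponentially for a class of holomorphic systems with a stable nonresonant equilibrium. Koltai and Kunde [11] proved a linear Takens-type theorem for generic measure-preserving maps, in mean square and in the limit of infinitely many delays. In contrast, we fix the dynamics and obtain a pointwise identity on a finite window. The accuracy of linear readouts is also studied in reservoir computing [12], and sampled versions of (3) serve as regression models in [13], [14].

Equation (3) resembles Kolmogorov's superposition theorem [15]. In that theorem, no fixed finite family of $C^1$ inner functions represents all continuous functions [16]. Here the inner functions form a continuum generated by one sensor. Our construction borrows the successive corrugations of Nash and Kuiper [17], [18]. See [19] for their Hölder theory, where the Bessel function $J_0$ also appears. Suppressing a carrier at a zero of $J_0$ is a classical device of frequency modulation. The obstruction uses the blow-up method of Simon [20].

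*Contributions of this work.*

1. We solve (3) outside any neighborhood of the finitely many equilibria, after a small $C^{1,\alpha}$ perturbation of the sensor (Theorem 1). No stability, spectral, or observability assumption is made.
2. We obtain an observer (2) that is exact in finite time outside that neighborhood and has a linear noise gain. Its finite-order truncations converge at a superalgebraic rate (Theorem 2).
3. With lifted outputs, we obtain the Gramian inequality of [1] for the perturbed sensors when there are no equilibria. We also obtain approximate observability for generic sensors in the little Hölder class (Corollaries 1 and 2).
4. We prove that the range $\alpha<1$ cannot be extended (Theorem 3).

*Notation.* The Lie derivative is $D\varphi=f\cdot\nabla\varphi$. For a fixed $\alpha\in(0,1)$ and functions on $\mathbb R^d$, we write

$$\|\varphi\|=\sup|\varphi|+\sup|\nabla\varphi|+[\nabla\varphi]_\alpha,\qquad \|\varphi\|_p=\max_{0\le j\le p}\|D^j\varphi\|,$$

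where $[\cdot]_\alpha$ is the Hölder seminorm. The $C^{1,1}$ norm is the first expression with $\alpha=1$. For $a\in C_c^\infty(\mathbb R)$, put $|a|_N=\sum_{j\le N}\|a^{(j)}\|_{L^1}$. We fix a smooth even $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The symbol $\lesssim$ hides a constant. In Section III such constants are independent of the frequencies, the stage $n$, and the functions that vary in the construction.

## II. Preliminaries on Observers and Filters

Let $f$ be a $C^\infty$ vector field near a compact forward-invariant set $\mathbb X\subset\mathbb R^d$. Let $P=\{x\in\mathbb X:f(x)=0\}$. After a cutoff away from $\mathbb X$, we may assume $f\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, so that $S^t$ is defined for all $t\in\mathbb R$. The output is scalar throughout.

### A. Observers with Nonlinear Output Injection

**Definition 1.** A *Koopman–Luenberger observer with output injection* is a system (2) on a Hilbert space $Z$ with the following properties:

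- $\check A$ generates a strongly continuous semigroup $\check T^t$;
- $E:Z\to\mathbb R^d$ is bounded and linear;
- $L:\mathbb R\to Z$ is locally Lipschitz;
- the operator norm of $E\check T^t$ decays exponentially.

Solutions are understood in the mild sense. The observer is *convergent* if $\hat x(t)-x(t)\to0$ for all $x(0)\in\mathbb X$ and $\hat z(0)\in Z$.

The observers of [1] that certify Koopman exponential detectability belong to this class, with $L$ linear. We do not require $\check A$ to have the form $A-LC$.

**Remark 1.** At an equilibrium $p$, the estimate tends to $\int_0^\infty E\check T^sL(h(p))\,\mathrm ds$. If $L$ is affine, these limits lie on one line. Hence three noncollinear equilibria force a positive error, bounded below independently of the sensor and the observer.

**Proposition 1.** *For every $g\in C_c^\infty((0,\tau)\times\mathbb R,\mathbb R^d)$ there is an observer as in Definition 1, with $L$ of class $C^\infty$ and $\check T^\tau=0$, such that for every $\hat z(0)$,*

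$$\hat x(t)=\int_0^\tau g\big(s,y(t-\tau+s)\big)\,\mathrm ds,\qquad t\ge\tau. \tag{4}$$

*Proof.* Take the reproducing kernel Hilbert space $Z=\{z\in H^1((0,\tau),\mathbb R^d):z(\tau)=0\}$, and extend its elements by zero to the right. Set $\check T^tz=z(t+\cdot)$, $Ez=z(0)$ and $L(y)=g(\tau-\cdot,y)$. The variation-of-constants formula gives (4). ∎

### B. Filtering along the Flow

We use the elementary estimates

$$\|\varphi\psi\|\lesssim\|\varphi\|\,\|\psi\|,\qquad \|\varphi\circ S^s\|\lesssim\|\varphi\|\quad(|s|\le\tau),$$

$$\|\Psi\circ G\|\lesssim\|\Psi\|_{C^2}\big(1+\sup|\nabla G|+[\nabla G]_\alpha\big)^{1+\alpha}. \tag{5}$$

The last follows from the chain rule and $[\nabla\Psi\circ G]_\alpha\lesssim\|\Psi\|_{C^2}\sup|\nabla G|^\alpha$. Taylor remainders are estimated by applying these bounds to their integral form.

For $a\in C_c^\infty(0,\tau)$, define the filter

$$(a\star\varphi)(x)=\int a(s)\,\varphi(S^sx)\,\mathrm ds.$$

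Filters commute with each other and with composition by the flow. Also, $D(a\star\varphi)=-a'\star\varphi$, so $\|a\star\varphi\|_p\lesssim|a|_p\|\varphi\|$.

**Lemma 1.** *There are kernels $a_\sigma\in C_c^\infty(0,\sigma)$, defined for small $\sigma>0$, such that for every $p\ge0$,*

$$|a_\sigma|_p\le C_p\,\sigma^{-p-1},\qquad \|\varphi-a_\sigma\star\varphi\|\le C_p\,\sigma^{p-1}\|\varphi\|_p. \tag{6}$$

*Proof.* Choose $a^{[p]}\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,p$. Let $p(\sigma)\uparrow\infty$ as $\sigma\downarrow0$, so slowly that the $C^{p(\sigma)}$ norm of $a^{[p(\sigma)]}$ is at most $1/\sigma$. Put $a_\sigma=\sigma^{-1}a^{[p(\sigma)]}(\cdot/\sigma)$. When $p(\sigma)\ge p$, the bounds follow from scaling and from Taylor's formula for $s\mapsto\varphi(S^sx)$. The remaining values of $\sigma$ are bounded away from zero and involve finitely many profiles. ∎

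## III. Koopman Observability under Perturbed Sensors

**Theorem 1 (Flexibility).** *Suppose that $P$ is finite, and let $O\supseteq P$ be open. Let $0<\alpha<1$, $\tau>0$, $\varepsilon>0$, $F\in C^\infty(\mathbb R^d,\mathbb R^l)$ and $h_*\in C^\infty(\mathbb R^d)$. Then there are a sensor $h$, with $h-h_*$ compactly supported and $\|h-h_*\|<\varepsilon$, and a kernel $g\in C_c^\infty((0,\tau)\times\mathbb R,\mathbb R^l)$ such that:*

1. *identity (3) holds for every $x\in(\mathbb X\setminus O)\cup P$;*
2. *its two sides differ by less than $\varepsilon$ for every $x\in\mathbb X$.*

*In particular, if $P$ is empty, then (3) can be made to hold on all of $\mathbb X$.*

**Remark 2.** The set $O$ cannot be omitted in this generality. Take $\dot x=-x$ on the unit disc and $F(x)=x$. For any $C^1$ sensor, choose $v\ne0$ with $\nabla h(0)\cdot v=0$. The right side of (3) at $tv$ differs from its value at $0$ by $o(t)$, so (3) fails near the origin.

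The kernel will be a sum of filters applied to carriers $\cos(k\lambda y)$. Filtering removes such a carrier, except near times at which $\dot y$ is small. We first corrugate the sensor so that the carrier is removed there too. A much smaller perturbation then makes the filtered carrier equal to a chosen small function. We repeat this at infinitely many frequencies and choose all the small functions by one fixed-point argument.

Since only values on $\mathbb X$ enter (3), we may assume that $F$ and $h_*$ are compactly supported.

### A. Preparation

**Lemma 2.** *After shrinking $O$, there are $\eta>0$, times $s_1,\dots,s_q\in(0,\tau/2)$, functions $h_0,\xi,\psi_1,\dots,\psi_q\in C_c^\infty(\mathbb R^d)$, and functions $\beta\in C_c^\infty(\mathbb R)$, $\gamma_0\in C_c^\infty(\mathbb R,\mathbb R^l)$ with the following properties. We have $\|h_0-h_*\|<\varepsilon/2$, and $f\ne0$ on $\Gamma:=\operatorname{supp}\xi$. The function $\chi:=\sum_i\psi_i$ takes values in $[0,1]$ and equals $1$ near $\mathbb X\setminus O$. Whenever $\sup|h-h_0|\le\eta$:*

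- *(a) each $x\in O$ has a $p\in P$, equal to $x$ if $x\in P$, such that $|F(x)-F(p)|<\varepsilon/2$ and $\gamma_0(h(S^sx))=F(p)$ for $0\le s\le\tau$;*
- *(b) $\xi=1$, $\beta(h)=1$ and $\beta'(h)=0$ on each set $S^{s_i}(\operatorname{supp}\psi_i)$;*
- *(c) $\xi\,\beta(h)=\beta(h)$ on $\mathbb X$.*

*Proof.* Add to $h_*$ a polynomial of degree at most $d+1$, multiplied by a cutoff equal to $1$ on $\mathbb X\cup\operatorname{supp}f$. Call the result $h_0$. At a point $x$ with $f(x)\ne0$, the vector $(Dh_0,\dots,D^{d+1}h_0)(x)$ depends submersively on the polynomial. Indeed, the polynomials $x'\mapsto(f(x)\cdot(x'-x))^j$, $1\le j\le d+1$, give a triangular matrix with nonzero diagonal. By parametric transversality, for almost every polynomial this $\mathbb R^{d+1}$-valued map has no zero in the $d$-dimensional set $\{f\ne0\}$. We choose a small such polynomial for which $h_0$ is also injective on $P$.

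Choose $\gamma_0$ equal to $F(p)$ near $h_0(p)$ for each $p\in P$. Then (a) holds once $O$ and $\eta$ are small.

For $x\in\mathbb X\setminus O$, the function $s\mapsto h_0(S^sx)$ is nonconstant on $(0,\tau/2)$. It therefore takes a value outside the finite set $h_0(P)$. Compactness gives $s_i$ and $\psi_i$, with $\chi$ as required, such that $f\ne0$ and $h_0\circ S^{s_i}\notin h_0(P)$ on $\operatorname{supp}\psi_i$. Let $\Gamma_0=\bigcup_iS^{s_i}(\operatorname{supp}\psi_i)$. Choose $\beta\in C_c^\infty(\mathbb R\setminus h_0(P))$ equal to $1$ near $h_0(\Gamma_0)$. For small $\eta$, the compact set

$$\Gamma_0\cup\{x\in\mathbb X:\operatorname{dist}(h_0(x),\operatorname{supp}\beta)\le\eta\}$$

lies in $\{f\ne0\}$. Choose $\xi\in C_c^\infty(\{f\ne0\})$ equal to $1$ on it. This gives (b) and (c). ∎

### B. Suppression of the Carriers

Put $M=ql$ and $Q=40dM$. Fix $\kappa>0$ and then an integer $N$ with

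$$\big(\tfrac12+(Q+1)\kappa\big)(1+\alpha)\le1-\kappa,\qquad N\ge25/\kappa. \tag{7}$$

The first inequality is where $\alpha<1$ is needed.

Choose $\xi_i\in C_c^\infty(\{f_i\ne0\})$, $1\le i\le d$, with values in $[0,1]$, such that the sets $\{\xi_i=1\}$ cover $\Gamma$. Give each $\nu\in\{1,\dots,Q\}$ a label $(i_\nu,k_\nu)\in\{1,\dots,d\}\times\{1,\dots,2M\}$, using each label $20$ times. Let $\rho_0>0$ be a zero of the even function

$$J_0(\rho)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\rho\sin\theta}\,\mathrm d\theta.$$

For large $\lambda$, set $\mu_\nu=\lambda^{1/2+(\nu+1)\kappa}$, $0\le\nu\le Q$. The *corrugation* of a sensor $h$ is

$$\Theta=\zeta(G)\sum_{\nu=1}^Q\frac{\rho_0}{k_\nu}\,\xi_{i_\nu}\sin(\mu_\nu x_{i_\nu}),\qquad G=\frac{\lambda^2}{\mu_0}\big(h\circ S^{1/\lambda}-h\big). \tag{8}$$

The function $G$ approximates $\lambda Dh/\mu_0$. Using a difference quotient avoids a loss of derivatives in the iteration.

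**Lemma 3.** *Let $\lambda$ be large and $\|h\|_{N+1}\le\lambda^\kappa$. Then*

$$\sup|\Theta|\lesssim1,\qquad\|\Theta\|\lesssim\lambda^{1-\kappa},\qquad\|\Theta\|_{N+1}\lesssim\lambda^{N+2}. \tag{9}$$

*Moreover, for integers $0\le j<20$ and $1\le|k|\le2M$, for $a\in C_c^\infty(0,\tau)$, and for $\varphi$ supported in $\Gamma$,*

$$\big\|a\star\big(\varphi\,\Theta^je^{\mathrm ik(\lambda h+\Theta)}\big)\big\|\lesssim\lambda^{-20}\,|a|_N\,\|\varphi\|_N. \tag{10}$$

*Proof.* Since $G=(\lambda/\mu_0)\int_0^1Dh\circ S^{t/\lambda}\,\mathrm dt$, we have

$$\|G\|_N\lesssim\lambda^{1/2},\qquad\sup|G-\lambda Dh/\mu_0|\le\lambda^{-1/2}. \tag{11}$$

Directly from (8), $\|D^{N+1}G\|\lesssim\lambda^{3/2}$.

Write $\theta_\nu=\mu_\nu x_{i_\nu}$. Then $\Theta$ is a fixed smooth function of $(G,\theta,x)$ with bounded derivatives. Thus (5) and (7) give $\|\Theta\|\lesssim\mu_Q^{1+\alpha}\le\lambda^{1-\kappa}$. For $1\le r\le N+1$, the $r$-th Lie derivative of each argument has norm $\lesssim\lambda^r$. The chain rule now gives (9).

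*Fourier expansion.* For $t\in[0,1]^d$, let $W=\sum_\nu(\rho_0/k_\nu)\,t_{i_\nu}\sin\theta_\nu$, and expand

$$W^je^{\mathrm ikW}=\sum_{m\in\mathbb Z^Q}\Psi_m(t)\,e^{\mathrm im\cdot\theta}.$$

The coefficients and their derivatives decay faster than any power of $|m|$, uniformly in $t$. They have two vanishing properties.

- If $m_\nu\ne0$ and $t_{i_\nu}=0$, then $\Psi_m(t)=0$, because $W$ does not depend on $\theta_\nu$.
- If some $t_i=1$, then $\Psi_0(t)=0$. Indeed, $\Psi_0(t)=(-\mathrm i\partial_k)^j\prod_\nu J_0(k\rho_0t_{i_\nu}/k_\nu)$. The $20$ factors with label $(i,|k|)$ vanish, and $j<20$.

The function being filtered in (10) is $\sum_m\varphi_me^{\mathrm i\Phi_m}$, where

$$\varphi_m=\varphi\,\Psi_m\big(\zeta(G)\xi_1,\dots,\zeta(G)\xi_d\big),\qquad\Phi_m=k\lambda h+m\cdot\theta.$$

By (5), the $m$-th term has norm at most $C_p\lambda^4(1+|m|)^{-p}\|\varphi\|$ for every $p$. The sum over $|m|>\lambda^{\kappa/2}$ therefore satisfies (10).

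*Absence of stationary points.* Let $|m|\le\lambda^{\kappa/2}$. We claim that

$$|D\Phi_m|\ge\mu_0/2\quad\text{on }\operatorname{supp}\varphi_m. \tag{12}$$

By continuity, it suffices to consider a point where $\varphi_m\ne0$.

Suppose $m=0$. Some $\xi_i$ equals $1$ at this point, so the second vanishing property gives $\zeta(G)\ne1$. Hence $|G|>1$, and (11) gives (12).

Suppose $m\ne0$, and let $\nu$ be the largest index with $m_\nu\ne0$. The first vanishing property gives $\zeta(G)\xi_{i_\nu}\ne0$. Thus $|\lambda Dh|\le3\mu_0$ and $|f_{i_\nu}|\ge c$ for a fixed $c>0$. Since $\mu_\nu=\lambda^\kappa\mu_{\nu-1}$,

$$|D\Phi_m|\ge c\mu_\nu-C\lambda^{\kappa/2}\mu_{\nu-1}\ge\mu_0$$

for large $\lambda$. This proves (12).

*Integration by parts.* Put $H=D\Phi_m/\mu_0$. Since $\mu_Q\le\lambda^{1-\kappa}$, we have $\|H\|_N\lesssim\lambda^{1/2}$. Fix a smooth function $\iota$ with $\iota(u)=1/u$ for $|u|\ge1/2$. On $\operatorname{supp}\varphi_m$,

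$$e^{\mathrm i\Phi_m}=(\mathrm i\mu_0)^{-1}\iota(H)\,De^{\mathrm i\Phi_m}.$$

Integrate by parts $N$ times along the trajectory. This writes $a\star(\varphi_me^{\mathrm i\Phi_m})$ as a bounded number of terms

$$\mu_0^{-N}\,a^{(r)}\star\big(D^{r'}\varphi\cdot\Xi(G,H,x)\cdot\Pi\cdot e^{\mathrm i\Phi_m}\big),\qquad r,r'\le N.$$

Here $\Xi$ is smooth, with derivatives bounded uniformly in $m$ and $\lambda$. The factor $\Pi$ is a product of at most $N$ Lie derivatives of $G$ and $H$, each of order at most $N$. Consequently $\|\Pi\|\lesssim\lambda^{N/2}$. By (5), $\|\Xi(G,H,x)\|\lesssim\lambda$ and $\|e^{\mathrm i\Phi_m}\|\lesssim\lambda^3$.

Each term thus has norm $\lesssim\lambda^{4-N\kappa}|a|_N\|\varphi\|_N$. The number of indices $m$ is $\lesssim\lambda^{Q\kappa/2}\le\lambda$. Since $N\kappa\ge25$, (10) follows. ∎

### C. Encoding a Function in the Sensor

Enumerate the pairs $(i,r)\in\{1,\dots,q\}\times\{1,\dots,l\}$ by $k(i,r)\in\{1,\dots,M\}$. Given a sensor $h$ and a function $V:\mathbb R^d\to\mathbb R^l$, set

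$$v_{k(i,r)}=(\psi_iV_r)\circ S^{-s_i},\qquad h^\circ=h+\frac\Theta\lambda,\qquad\mathcal E_\lambda(h,V)=h^\circ-\sum_{k=1}^M\frac{v_k}{k\lambda}\sin(k\lambda h^\circ). \tag{13}$$

For any sensor $\tilde h$, define the $\mathbb R^l$-valued *decoded signal* by

$$Y_\lambda[\tilde h]_r=\sum_{i=1}^q\Big(2\xi\,\beta(\tilde h)\cos\big(k(i,r)\lambda\tilde h\big)\Big)\circ S^{s_i}. \tag{14}$$

**Lemma 4.** *Let $\lambda$ be large, and suppose that*

$$\|h-h_0\|\le\eta/2,\qquad\|h\|_{N+1}\le\lambda^{1/N},\qquad\|V\|_{N+1}\le\lambda^{-10}.$$

*Then $h^+=\mathcal E_\lambda(h,V)$ satisfies*

$$\|h^+-h\|\lesssim\lambda^{-\kappa},\qquad\|h^+\|_{N+1}\le\lambda^{(N+2)^2}. \tag{15}$$

*If $\|\tilde h-h^+\|\le\lambda^{-20}$, then for every $a\in C_c^\infty(0,\tau)$,*

$$\big\|a\star\big(Y_\lambda[\tilde h]-\chi V\big)\big\|\lesssim\lambda^{-14}|a|_N. \tag{16}$$

*Proof.* Lemma 3 applies because $1/N\le\kappa$. It gives $\|h^\circ-h\|\lesssim\lambda^{-\kappa}$. In particular $\|h^\circ\|\lesssim1$, so $\|\sin(k\lambda h^\circ)\|\lesssim\lambda^2$ by (5). Hence $u:=\lambda(h^+-h^\circ)$ satisfies $\|u\|\lesssim\lambda^{-8}$. Also $\|\lambda h^\circ\|_{N+1}\lesssim\lambda^{N+2}$, and the chain rule gives $\|\sin(k\lambda h^\circ)\|_{N+1}\lesssim\lambda^{2+(N+1)(N+2)}$. These bounds imply (15).

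Fix $k\le M$ and put $T(y)=2\beta(y/\lambda)\cos(ky)$. Its derivatives are bounded uniformly in $\lambda$. By (5) and Taylor's formula,

$$\|T(\lambda\tilde h)-T(\lambda h^+)\|\lesssim\lambda^{-17},\qquad\|T(\lambda h^+)-T(\lambda h^\circ)-T'(\lambda h^\circ)u\|\lesssim\lambda^{-14}.$$

It remains to filter $\xi T(\lambda h^\circ)$ and $\xi T'(\lambda h^\circ)u$.

Expanding $\beta(h+\Theta/\lambda)$ gives

$$\xi T(\lambda h^\circ)=\sum_{j<20}\frac{2\xi\beta^{(j)}(h)}{j!\,\lambda^j}\,\Theta^j\cos(k\lambda h^\circ)+\text{remainder}.$$

Since $\Theta$ is bounded, (5) gives $\|\Theta^{20}\|\lesssim\lambda^2$. The remainder therefore has norm $\lesssim\lambda^{-16}$. The bound on $\|h\|_{N+1}$ gives $\|\xi\beta^{(j)}(h)\|_N\lesssim\lambda$. By (10), the filtered sum has norm $\lesssim\lambda^{-19}|a|_N$.

By Lemma 2(b), applied to $h^\circ$,

$$\xi T'(\lambda h^\circ)u=\sum_{k'=1}^M\frac k{k'}\,v_{k'}\Big(\cos\big((k-k')\lambda h^\circ\big)-\cos\big((k+k')\lambda h^\circ\big)\Big).$$

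This is $v_k$ plus terms to which (10) applies. We conclude that

$$\|a\star(\xi T(\lambda\tilde h)-v_k)\|\lesssim\lambda^{-14}|a|_N.$$

Take $k=k(i,r)$, compose with $S^{s_i}$, and sum over $i$ to obtain (16). ∎

### D. Proof of Theorem 1

Let $\lambda_1$ be large, and define

$$b=N(N+2)^2,\qquad\lambda_{n+1}=\lambda_n^b,\qquad\delta_n=\lambda_n^{-1/(4N+4)}.$$

Let $\mathcal A_n$ and $\mathcal B_n$ be the filters with the kernels $a_{\delta_n}$ and $a_{\delta_n^2}$ of Lemma 1. Fix also $\bar a\in C_c^\infty(0,\tau)$ with integral one. The unknown is a sequence $\mathbf V=(V_n)_{n\ge1}$ of $\mathbb R^l$-valued functions in

$$\mathcal K=\prod_{n\ge1}\big\{V_n:\|V_n\|_{N+1}\le\lambda_n^{-10}\big\}.$$

Give each factor the topology of locally uniform convergence. By the Arzelà–Ascoli theorem and lower semicontinuity of the norms, $\mathcal K$ is a compact convex subset of a locally convex space.

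*Step 1: The sensor.* Given $\mathbf V\in\mathcal K$, put $h_n=\mathcal E_{\lambda_n}(h_{n-1},V_n)$. For large $\lambda_1$, Lemma 4 applies inductively, because $\lambda_n^{(N+2)^2}=\lambda_{n+1}^{1/N}$ and $\sum_n\lambda_n^{-\kappa}\lesssim\lambda_1^{-\kappa}$. Since $b\kappa\ge25$, the limit $h=\lim h_n$ satisfies

$$\|h-h_0\|<\tfrac12\min(\varepsilon,\eta),\qquad\|h-h_n\|\le C\lambda_{n+1}^{-\kappa}\le\lambda_n^{-20}.$$

All the perturbations are supported in one compact set. Define $Y_n=Y_{\lambda_n}[h]$ using this final sensor. Then $\|Y_n\|\lesssim\lambda_n^2$, and (16) holds for $Y_n-\chi V_n$.

*Step 2: The gains.* For positive numbers $c_n$ to be chosen, define the residuals

$$R_1=F-\bar a\star\gamma_0(h),\qquad R_{n+1}=R_n-c_n\mathcal A_nY_n.$$

We also define $w_1=R_1$ and

$$U_n=\frac{w_n}{c_n}+\chi V_n-Y_n,\qquad w_{n+1}=(I-\mathcal A_n)R_n+c_n(I-\mathcal B_n)\mathcal A_nU_n. \tag{17}$$

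The functions $w_n$ will tend to zero for every $\mathbf V$. At a fixed point they will agree with $R_n$ on $\mathbb X\setminus O$.

For each $p$, the norm $\|R_1\|_p$ is bounded independently of $\lambda_1$ and $\mathbf V$. Let $C_*\ge1$ bound $\|R_1\|$. Suppose that

$$c_j\le\lambda_j^{11},\qquad\|w_j\|\le C_*c_j\lambda_j^{-11}\qquad(j\le n). \tag{18}$$

Then $\|U_n\|\lesssim\lambda_n^2$. Since $\delta_j\ge\delta_n^{1/2}$ for $j<n$, the first bound in (6) gives

$$\|R_n\|_p\le C_p\lambda_n^{13}\delta_n^{-(p+1)/2},\qquad c_n\|\mathcal A_nU_n\|_p\le C_p\lambda_n^{13}\delta_n^{-p-1}.$$

The second bound in (6) then gives

$$\|w_{n+1}\|\le C_p'\,\lambda_n^{13}\,\delta_n^{(p-3)/2}\qquad(p\ge3).$$

The constants do not depend on $n$, $\lambda_1$, $\mathbf V$, or the gains subject to (18). Hence $\|w_{n+1}\|\le\omega(\lambda_n)$ for a fixed positive function $\omega$ that decays faster than every power. We set

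$$c_1=\lambda_1^{11},\qquad c_{n+1}=\lambda_{n+1}^{11}\,\omega(\lambda_n).$$

If $\lambda_1$ is large enough that $\omega\le1$ on $[\lambda_1,\infty)$, then (18) holds for all $n$ by induction. Because $b$ is fixed, for every $p$,

$$\sum_{n\ge2}c_n\lambda_n^p\ \text{ is finite and tends to }0\text{ as }\lambda_1\to\infty. \tag{19}$$

*Step 3: The fixed point.* Consider the map $\mathbf V\mapsto(\mathcal B_nU_n)_{n\ge1}$. By (6) and (18),

$$\|\mathcal B_nw_n/c_n\|_{N+1}\lesssim\delta_n^{-2(N+2)}\lambda_n^{-11}\le\lambda_n^{-41/4}.$$

Applying (16) to the first $N+1$ derivatives of the kernel of $\mathcal B_n$, and to that kernel itself, gives

$$\|\mathcal B_n(\chi V_n-Y_n)\|_{N+1}\lesssim\delta_n^{-2(2N+2)}\lambda_n^{-14}=\lambda_n^{-13}. \tag{20}$$

For large $\lambda_1$, the map therefore sends $\mathcal K$ into itself.

It is also continuous. Formulas (8) and (13) involve no derivatives of $h$ or $V$, so each $h_n$ depends continuously on $\mathbf V$ for locally uniform convergence. The convergence $h_n\to h$ is uniform over $\mathcal K$. Hence $h$, and then each $Y_n$, $R_n$, $w_n$ and $U_n$, depends continuously on $\mathbf V$.

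By the Schauder–Tychonoff theorem, there is a $\mathbf V\in\mathcal K$ with $V_n=\mathcal B_nU_n$ for all $n$. We fix it and the corresponding $h$.

*Step 4: The kernel.* Define the components of $g$ by

$$g_r(s,y)=\bar a(s)\gamma_{0,r}(y)+\sum_{n\ge1}\sum_{i=1}^q2c_n\,a_{\delta_n}(s-s_i)\,\beta(y)\cos\big(k(i,r)\lambda_ny\big). \tag{21}$$

By (6) and (19), the series converges with all derivatives. Its support is compact in $(0,\tau)\times\mathbb R$ once $\delta_1<\tau/4$. By Lemma 2(c) and forward invariance, the difference of the two sides of (3) on $\mathbb X$ is $R_\infty:=\lim R_n$.

*Step 5: Exactness.* From (17), $c_nY_n=w_n+c_n\chi V_n-c_nU_n$. Using $V_n=\mathcal B_nU_n$ and the commutativity of filters, we obtain

$$R_{n+1}-w_{n+1}=\mathcal A_n(R_n-w_n)+c_n\mathcal A_n\big((1-\chi)V_n\big). \tag{22}$$

By induction, $R_n(x)=w_n(x)$ whenever $\chi(S^sx)=1$ for all $0\le s\le\sum_{j<n}\delta_j$. For large $\lambda_1$, this condition holds for every $x\in\mathbb X\setminus O$ and every $n$. Since $w_n\to0$, we have $R_\infty=0$ there.

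At $p\in P$, Lemma 2(c) gives $\beta(h(p))=0$, and Lemma 2(a) gives $\gamma_0(h(p))=F(p)$. Thus (3) holds on $P$ as well.

*Step 6: The error in $O$.* By (6) with $p=3$ and by (20),

$$\|c_1V_1-R_1\|\le\|\mathcal B_1R_1-R_1\|+c_1\|\mathcal B_1(\chi V_1-Y_1)\|\lesssim\delta_1^4+\lambda_1^{-2}.$$

The operator $\mathcal A_1$ has norm $\lesssim\delta_1^{-1}$, and $\|(I-\mathcal A_1)((1-\chi)R_1)\|\lesssim\delta_1$. Hence (22) with $n=1$ gives $R_2=(1-\chi)R_1+o(1)$ uniformly as $\lambda_1\to\infty$. By (19), $R_\infty-R_2=o(1)$. Finally, $|R_1|<\varepsilon/2$ on $O$ by Lemma 2(a). For large $\lambda_1$ we conclude that $|R_\infty|<\varepsilon$ on $O$. ∎

## IV. Koopman–Luenberger Observers for Perturbed Sensors

### A. The Ideal Observer and Its Finite-Order Approximation

**Theorem 2.** *Let $P$ be finite, and let $O,\alpha,\tau,\varepsilon,h_*$ be as in Theorem 1. There are a sensor $h$ with $\|h-h_*\|<\varepsilon$ and an observer as in Definition 1, with $L$ of class $C^\infty$, such that the following hold for all initial conditions in $\mathbb X\times Z$.*

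1. *For $t\ge\tau$, we have $|\hat x(t)-x(t)|<\varepsilon$, and $\hat x(t)=x(t)$ whenever $x(t)\notin O$. If $x(t)$ tends to an equilibrium, then $\hat x(t)-x(t)\to0$.*
2. *For $t\ge\tau$, adding a bounded measurable noise $v$ to $y$ changes $\hat x(t)$ by at most $C\sup_{[t-\tau,t]}|v|$.*
3. *For each $n$ there are $L_{n,1},\dots,L_{n,n}\in C_c^\infty(\mathbb R,\mathbb R^d)$ such that the observer*

$$\dot z_j=-jz_j+L_{n,j}(y)\quad(1\le j\le n),\qquad\hat x_n=z_1+\dots+z_n$$

*satisfies $\limsup_{t\to\infty}|\hat x_n(t)-\hat x(t)|\le C_pn^{-p}$ for every $p$ and every measurable signal $y$. The constant $C_p$ is independent of $n$ and of the signal.*

*Proof.* Apply Theorem 1 with $F=S^\tau$ and with $S^{-\tau}(O)$ in place of $O$. Realize $g$ by Proposition 1. Then (4) is the right side of (3) evaluated at $x(t-\tau)$, while $F(x(t-\tau))=x(t)$. The error is a continuous function of $x(t-\tau)$ that vanishes on $P$. This proves the first claim. The second holds with $C=\int_0^\tau\sup_y|\partial_yg(s,y)|\,\mathrm ds$.

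For the third, extend $g$ by zero. The function $u^{-1}g(\tau+\log u,y)$ vanishes near $u=0$ and is smooth on $[0,1]\times\mathbb R$. Write its Chebyshev truncation of degree $n-1$ in $u$ as $\sum_{j=1}^nu^{j-1}L_{n,j}(y)$. The truncation error is $O(n^{-p})$ for every $p$, uniformly in $(u,y)$. With $u=e^{-s}$, this reads

$$\Big|g(\tau-s,y)-\sum_{j=1}^ne^{-js}L_{n,j}(y)\Big|\le C_pn^{-p}e^{-s},\qquad s\ge0.$$

Substitute $y=y(t-s)$ and integrate in $s$. The effect of the initial condition decays exponentially. ∎

### B. Gramian Condition and Genericity

Represent a state of the dual Koopman system by a finite signed measure $z$ on $\mathbb X$. This includes all finite combinations of canonical features. Its evolution is $T^tz=S^t_*z$, and its readout is $Ez=\int x\,\mathrm dz$. Let $\mathsf k$ be the reproducing kernel of $H^1(\mathbb R)$, and define the *lifted output*

$$Cz=\int\mathsf k(h(x),\cdot)\,\mathrm dz(x)\in H^1(\mathbb R).$$

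The following is the Gramian inequality that characterizes Koopman exact observability in [1], written for this output.

**Corollary 1.** *If $P$ is empty and $\tau>0$, then every smooth sensor has arbitrarily small $C^{1,\alpha}$ perturbations for which, with some $\gamma>0$,*

$$\int_0^\tau\|CT^tz\|_{H^1}^2\,\mathrm dt\ge\gamma^2|Ez|^2\quad\text{for all }z.$$

*Proof.* Apply Theorem 1 with $F(x)=x$ and integrate (3) against $z$. This gives $(Ez)_r=\int_0^\tau\langle g_r(t,\cdot),CT^tz\rangle_{H^1}\,\mathrm dt$. Now use the Cauchy–Schwarz inequality. ∎

Let $\mathcal H^\alpha$ be the little Hölder space, that is, the closure of $C_c^\infty(\mathbb R^d)$ in $\|\cdot\|$.

**Corollary 2.** *Suppose that $P$ is finite. For a residual set of $h\in\mathcal H^\alpha$ and every $\tau>0$, the right sides of (3), with $g\in C_c^\infty((0,\tau)\times\mathbb R)$, are dense in $C(\mathbb X)$. For these sensors, $CT^tz=0$ on $[0,\tau]$ implies $z=0$.*

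*Proof.* Fix a polynomial $F$ with rational coefficients and positive rationals $\tau,\varepsilon$. Consider the sensors for which some $g$ solves (3) on $\mathbb X$ with error less than $\varepsilon$. This condition is open in the supremum norm. It is dense in $\mathcal H^\alpha$ by Theorem 1, since mollifying $h-h_*$ does not increase its norm and converges uniformly. Baire's theorem gives the first assertion. A measure with zero lifted output annihilates every right side of (3), and therefore vanishes. ∎

The last property implies ensemble observability in the sense of [21], for distributions on $\mathbb X$.

## V. Examples and Sharpness

### A. Three Types of Dynamics

Theorem 2 applies with a single output to the three types of behavior simulated in [1].

- If all trajectories in $\mathbb X$ approach one equilibrium, the observer is convergent, and its error is below $\varepsilon$ from time $\tau$ on.
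- On a trapping annulus of the van der Pol oscillator, the error is identically zero from time $\tau$ on.
- On a trapping ellipsoid of the Lorenz system, the error from time $\tau$ on is zero outside three arbitrarily small balls and below $\varepsilon$ inside them. At the classical parameters, the equilibria are $0$ and $(\pm\sqrt{72},\pm\sqrt{72},27)$. They are not collinear, so by Remark 1 no scalar sensor attains arbitrary accuracy with linear injection.

### B. An Obstruction in $C^{1,1}$

Consider a harmonic oscillator with two unknown constants,

$$\dot x_1=-x_2,\qquad\dot x_2=x_1,\qquad\dot x_3=\dot x_4=0. \tag{23}$$

Write $(x_1,x_2)=\rho(\cos\theta,\sin\theta)$, and take

$$\mathbb X=\{1/4\le\rho\le4,\ |x_3|\le4,\ 0\le x_4\le1\},\qquad h_*=x_1+x_3.$$

There is no equilibrium in $\mathbb X$. By Theorem 2, sensors with exact observers accumulate at $h_*$ in $C^{1,\alpha}$ for every $\alpha<1$.

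**Theorem 3 (Rigidity).** *There is an $\varepsilon>0$ such that no sensor with $\|h-h_*\|_{C^{1,1}}<\varepsilon$ admits a convergent observer for (23) on $\mathbb X$ in the sense of Definition 1.*

*Proof. Step 1: Averaging.* Suppose that $h$ has a convergent observer. Let $\gamma(y)$ be the fourth component of $\int_0^\infty E\check T^sL(y)\,\mathrm ds$. This function is locally Lipschitz. Along each orbit, $\hat x(t)$ is asymptotic to the periodic function $\int_0^\infty E\check T^sL(y(t-s))\,\mathrm ds$. Averaging over a period gives

$$\frac1{2\pi}\int_0^{2\pi}\gamma\big(h(\rho\cos\theta,\rho\sin\theta,x_3,x_4)\big)\,\mathrm d\theta=x_4. \tag{24}$$

If the theorem is false, there are $h_n$ with $\|h_n-h_*\|_{C^{1,1}}\to0$ and corresponding functions $\gamma_n$. The orbits with $\rho=1$, $x_3=0$ and $x_4\in\{0,1\}$ show that $\gamma_n$ has a zero in $[-3,3]$ and is nonconstant there. Rescale it so that its $1/4$-Hölder seminorm on $[-3,3]$ is $1$. Its orbit averages still vanish on the slice $x_4=0$, which is the only slice used below. Along a subsequence, $\gamma_n\to\gamma_\infty$ uniformly on $[-3,3]$.

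*Step 2: The limit is zero.* The function

$$W(m,\rho)=\int_0^{2\pi}\gamma_\infty(m+\rho\cos\theta)\,\mathrm d\theta$$

vanishes for $\rho\ge1/4$ and $|m|+\rho\le3$. If $\gamma_\infty$ is smooth, then $W_{\rho\rho}+W_\rho/\rho=W_{mm}$, with zero Cauchy data on $\{\rho=1/2,\ |m|<5/2\}$. Regard $\rho$ as the evolution variable. Finite speed of propagation gives $W=0$ for $0<\rho\le1/2$ and $|m|<2+\rho$. Letting $\rho\to0$ gives $\gamma_\infty=0$ on $[-2,2]$. The same conclusion follows for continuous $\gamma_\infty$ by mollification.

Now convolve $\gamma_\infty\mathbf 1_{[2,3]}$ with the arcsine density on $[-1/2,1/2]$. Since $W(\cdot,1/2)=0$, the convolution vanishes on $(-\infty,5/2]$. Titchmarsh's theorem [22] states that left endpoints of supports add under convolution of nonzero, compactly supported integrable functions. Hence $\gamma_\infty=0$ on $[2,3]$, and likewise on $[-3,-2]$.

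*Step 3: Blow-up.* Choose $y_n-\eta_n<y_n$ in $[-3,3]$ with

$$|\gamma_n(y_n)-\gamma_n(y_n-\eta_n)|\ge\tfrac12\eta_n^{1/4}.$$

Step 2 forces $\eta_n\to0$. By the symmetry $(x_1,x_2,x_3,y)\mapsto-(x_1,x_2,x_3,y)$ and passage to a subsequence, we may assume $0\le y_n\to y_\infty$. Put $\tilde\gamma_n=\gamma_n-\gamma_n(y_n)$. Along a further subsequence, $\eta_n^{-1/4}\tilde\gamma_n(y_n+\eta_nt)$ converges locally uniformly on $(-\infty,0]$ to a function $u$ with

$$|u(t)|\le|t|^{1/4},\qquad|u(-1)|\ge1/2. \tag{25}$$

We will show that $u$ is constant, contradicting (25).

For large $n$, the restriction of $h_n$ to an orbit has exactly two critical points. Its minimum and maximum are $C^1$ functions of $(x_3,\rho)$, and they converge in $C^1$ to $x_3\mp\rho$. There is thus a $C^1$ family of orbits, indexed by $b\in[-1,3]$, on which the minimum is $-3$ and the maximum is $b$. Let $H(b,\theta)$ be the value of $h_n$ on this family. Let $\theta_+(b)$ and $\theta_-(b)$ be the maximizer and the minimizer. Closeness in $C^{1,1}$ gives the following, uniformly in $n$:

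- $H_b$ and $H_\theta$ are bounded and Lipschitz in $\theta$, and $\theta_\pm$ are Lipschitz in $b$;
- $|H_\theta|\gtrsim\min_\pm|\theta-\theta_\pm(b)|$;
- $H_{\theta\theta}=-\frac{b+3}2\cos\theta+o(1)$ for almost every $\theta$;
- $H_b(b,\theta_-(b))=0$, because the minimum is constant.

Fix $t_0>0$ and $R\ge\max(1,\sqrt{t_0})$. Write $\eta=\eta_n$, and let $b$ range over $[y_n-t_0\eta,y_n]$. Define cutoffs on the circle by

$$\pi_+=\zeta\Big(\frac{\theta-\theta_+(y_n)}{R\sqrt\eta}\Big),\qquad\pi_-=\zeta\Big(\frac{\theta-\theta_-(y_n)}{\sqrt\eta}\Big),\qquad\pi_0=1-\pi_+-\pi_-.$$

Let $I_\bullet(b)=\int\pi_\bullet\,\tilde\gamma_n(H(b,\theta))\,\mathrm d\theta$. The sum $I_++I_-+I_0$ is independent of $b$. In the estimates below, constants may depend on $t_0$ but not on $R$, and $n\to\infty$ with $R$ fixed. The points $\theta_\pm(b)$ move by only $O(\eta)$.

On $\operatorname{supp}\pi_-$ we have $|H_b|\lesssim\eta^{1/2}$. The oscillation of $I_-$ is therefore $\lesssim\eta^{1/2}(\eta^{3/2})^{1/4}=o(\eta^{3/4})$.

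For $I_0$, integration by parts gives

$$I_0'(b)=-\int\partial_\theta\Big(\frac{\pi_0H_b}{H_\theta}\Big)\,\tilde\gamma_n(H)\,\mathrm d\theta.$$

The integrated form of this identity is justified by approximating $\tilde\gamma_n$ uniformly by smooth functions. At distance $r\ge R\sqrt\eta$ from the maximizer, the derivative in the integrand is $\lesssim r^{-2}$, and $|\tilde\gamma_n(H)|\lesssim(r^2+t_0\eta)^{1/4}\lesssim r^{1/2}$. At distance $r\ge\sqrt\eta$ from the minimizer, $|H_b|\lesssim r$, so the integrand is $\lesssim r^{-1}$. Thus

$$|I_0'|\lesssim R^{-1/2}\eta^{-1/4}+\log(1/\eta).$$

It follows that the oscillation of $\eta^{-3/4}I_+$ is $\lesssim R^{-1/2}+o(1)$. On the other hand, with $c=(y_\infty+3)/4$,

$$\eta^{-3/4}I_+(y_n+\eta t)\longrightarrow\int\zeta(\vartheta/R)\,u(t-c\vartheta^2)\,\mathrm d\vartheta,\qquad-t_0\le t\le0.$$

Test this limit against $\phi'$, where $\phi\in C_c^\infty(-t_0,0)$. We obtain

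$$\Big|\int_{-\infty}^0u(z)\int_0^\infty\phi'(z+v)\,\zeta\big(\sqrt{v/c}\,/R\big)\,v^{-1/2}\,\mathrm dv\,\mathrm dz\Big|\le C_\phi R^{-1/2}.$$

The inner integral is $O((1+|z|)^{-3/2})$ uniformly in $R$, by an integration by parts for large $|z|$. Let $R\to\infty$, using (25) and dominated convergence. Since $t_0$ is arbitrary,

$$\int_{-\infty}^0u\,\Lambda\phi=0\quad\text{for all }\phi\in C_c^\infty(-\infty,0),\qquad\Lambda\phi(z):=\int_0^\infty\phi'(z+v)\,v^{-1/2}\,\mathrm dv. \tag{26}$$

*Step 4: A Liouville argument.* Let $\psi=\Lambda\phi$ and $\psi_\ell=\zeta(\cdot/\ell)\psi$ for $\ell\ge1$. Then $\psi_\ell\in C_c^\infty(-\infty,0)$, and $|\psi_\ell^{(j)}(z)|\lesssim(1+|z|)^{-3/2-j}$ for $j=0,1$, uniformly in $\ell$.

For $z\le-1$, split the integral defining $\Lambda\psi_\ell(z)$ at $v=|z|/2$, and integrate the second part by parts. This gives $|\Lambda\psi_\ell(z)|\lesssim(1+|z|)^{-3/2}$ uniformly in $\ell$. The same bound is immediate on $[-1,0]$. Moreover, pointwise,

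$$\Lambda\psi_\ell(z)\to\Lambda^2\phi(z)=\int_0^\infty\!\!\int_0^\infty\frac{\phi''(z+v+v')}{\sqrt{vv'}}\,\mathrm dv\,\mathrm dv'=-\pi\phi'(z).$$

Applying (26) to $\psi_\ell$ and passing to the limit gives $\int u\phi'=0$ for every $\phi$. Thus $u$ is constant, which is the desired contradiction. ∎

**Remark 3.** The obstruction is not a lack of ordinary observability. Although $h_*$ itself does not see $x_4$, the ball in Theorem 3 contains smooth sensors whose delay maps are injective on $\mathbb X$. This follows from the prevalence theorem of [10], applied with nine delays and a sampling period incommensurable with $2\pi$.

## VI. Discussions and Conclusions

For smooth systems on compact forward-invariant sets with finitely many equilibria, the dynamics places no restriction on linear observers, provided that the injection may be nonlinear and the sensor may be perturbed in $C^{1,\alpha}$ with $\alpha<1$. One scalar output then gives exact recovery in any prescribed time, away from an arbitrarily small neighborhood of the equilibria. At $\alpha=1$ this fails even for a linear vector field.

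The threshold has a simple origin. Near a quadratic extremum of $y(t)$, a carrier of frequency $\lambda$ is stationary for a time of order $\lambda^{-1/2}$. Our corrugation removes this contribution using amplitude $\lambda^{-1}$ and frequency slightly above $\lambda^{1/2}$. Such a perturbation can be made small in $C^{1,\alpha}$ precisely when $\alpha<1$.

Theorems 1 and 2 are existence results. The perturbed sensor depends on $f$, and the gains produced by the proof are very large. Theorem 3 shows that one cannot in general keep a given smooth sensor, even an observable one. Two questions remain open: which conditions at the equilibria allow exactness on all of $\mathbb X$, and what is the best tradeoff between the size of the perturbation and the noise gain.
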